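\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\Eb}{\bar{\mathbb E}}
\newcommand{\prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\attn}{\boldsymbol\alpha}
\newcommand{\readout}{\boldsymbol\beta}
\newcommand{\Poi}{\mathrm{Poisson}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The Price of Frozen Attention on Unbounded Inputs:\\ Extra Heads Stall at Risk $1/9$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One trained attention head can detect whether an unknown symbol, from an alphabet of size $d$, occurs in a word. So can $d$ frozen heads with a trained linear output layer. We ask what the heads in between contribute, and how many of them one training example can replace. With unrestricted output weights, $H$ frozen heads have optimal squared risk $1/9+o(1)$ throughout the range $1\ll H\ll d$, and every smaller constant risk needs $\Theta(d)$ heads. Positional encodings do not change this. The previous lower bound was $\Omega(\sqrt d)$ heads and required a norm constraint. If the attention is learned by the best possible algorithm from $N$ labelled words, we show that the optimal risk becomes $\frac19\prob(\Poi(2\ln(d/H))\ge N)+o(1)$. Thus, to first order, each example divides the required number of heads by $\sqrt e$. The lower bounds follow from a general inequality: a combination of $o(n)$ linear maps, with arbitrary input-dependent coefficients, fits a coordinatewise nonlinearity on $\R^n$ asymptotically no better than linear regression.
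\end{abstract}

\section{Introduction}

\emph{Can a transformer avoid learning its attention by having more heads? If so, how many heads is one training example worth?}
For feedforward networks, the comparison between learned and frozen features is usually settled by counting dimensions, since a few fixed features cannot span many nearly orthogonal targets \citep{YehudaiS19,KamathMS20}. For attention this count can be vacuous, because a single frozen head already passes a whole vector of features to the output layer.

The occurrence languages $A_s=\Sigma^*s\Sigma^*$, studied by \citet{HanG26}, isolate this difficulty. An alphabet of size $d$ gives only $d$ targets, and each head supplies $d$ features. Han and Ghoshdastidar observe that $d$ frozen heads suffice, one per symbol. They also prove that $c\sqrt d$ heads do not suffice if the output weights have norm at most $d^{1/4}$. This leaves room for heads to be shared among targets. Nearly equal heads with large, opposite output weights compute high-degree polynomials of the symbol frequencies, and a single softmax normalizer can encode all the symbol counts. It is therefore conceivable that a handful of frozen heads serves every target.

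\paragraph{Contributions.}
We determine how much can be shared. A bounded number of heads brings the risk of all targets close to $1/9$. Any further progress has to be paid for target by target.

\textit{An exact plateau for output-only training.}
For any $H$ frozen heads, at most $\tilde O(H/\varepsilon)$ targets can reach risk $1/9-\varepsilon$, whatever the alphabet size and the output norm (Theorem~\ref{thm:lower}). Conversely, a number of heads depending only on $\varepsilon$ reaches $1/9+\varepsilon$ on all targets (Proposition~\ref{prop:plateau}). Hence the optimal risk is flat for $1\ll H\ll d$, and $\Theta(d)$ heads are needed to leave this plateau (Corollary~\ref{cor:plateau}). This closes the gap between $\sqrt d$ and $d$ and removes the norm constraint, whose necessity \citet{HanG26} left open. The same plateau holds with arbitrary positional encodings (Theorem~\ref{thm:positional}).

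\textit{An exchange rate between heads and examples.}
Theorem~\ref{thm:exchange} gives the asymptotically exact risk when the attention is learned from $N$ examples. The risk falls from $1/9$ to $0$ at $N\approx2\ln(d/H)$. We also show that one population gradient step on two heads does the work of $\Theta(d)$ frozen heads (Proposition~\ref{prop:two}). This answers the question in \citet{HanG26} of how many heads attention-first training needs on this task.

\textit{A lower bound for arbitrarily gated linear maps.}
Our main tool, Theorem~\ref{thm:gated}, uses no property of the softmax. It also shows that the construction of \citet{HubenM23}, which emulates an activation function with one head per coordinate, uses an optimal number of heads up to a constant factor.

\paragraph{Relation to prior work.}
The task, the model and the closest lower bound are due to \citet{HanG26}. Their proof shows that inserting a weakly attended symbol barely moves the output, which is false once the output weights are large. Frozen attention has also been studied as a kernel or random-feature model \citep{HronBSN20,FuGBM23}, with an emphasis on limits and upper bounds.

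Recent norm-free lower bounds on the number of heads clear the softmax denominators and bound the degree of the resulting polynomial \citep{Hsu26,HsuX26,RajaramanST26}. They concern a single hard function such as parity, whereas each of our targets needs only one head. \citet{HsuX26} also study a representation shared by two tasks, for one head with limited dimension and precision. \citet{AmselYB24} allow general attention scores but restrict their rank. Lower bounds for mixtures of experts \citep{BoixR25,Boix25} use the fact that a hard router has a limited number of configurations. Our gates are arbitrary real numbers, and our linear maps have unrestricted rank and norm.

The proof of Theorem~\ref{thm:gated} borrows three known ideas. Bounding a supremum through tensor powers and the symmetric subspace is the ``netless'' method of \citet[Section~3]{Harrow13}. Decoupling followed by Gaussian comparison is the usual route to the Hanson--Wright inequality \citep{RudelsonV13}. Localizing a supremum by a negative offset follows \citet{LiangRS15}. Our contribution is to apply them to the projections onto the graphs of a linear space of matrices. These projections stay bounded however large the matrices are.

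\section{Problem Formulation}

We recall the setting of \citet{HanG26} and define the risk of a frozen attention layer.

\paragraph{Language and data.}
Let $\Sigma=[d]$ with $d\ge3$. A word $w\sim\rho$ has length $m\ge1$ with probability $p(1-p)^{m-1}$, where $p=1/(d-1)$, and its letters are independent and uniform. Write $C_i(w)$ for the number of occurrences of $i$, and $o_i(w)=\mathbf 1\{C_i(w)>0\}$. For a target $s\in\Sigma$ the label is $y=2o_s(w)-1$. Both labels have probability $1/2$.

\paragraph{Shallow transformer.}
A model with $H$ heads has attention weights $\cA=(\attn^{(h)})_{h\le H}$ and output weights $\cB=(\readout^{(h)})_{h\le H}$, both in $\R^{d\times H}$. It computes
\begin{equation}\label{eq:model}
f_{\cA,\cB}(w)=\sum_{h=1}^H\sum_{i=1}^d\beta^{(h)}_i\gamma^{(h)}_i(w)-1,
\qquad
\gamma^{(h)}_i(w)=\frac{C_i(w)\exp(\alpha^{(h)}_i)}{\sum_jC_j(w)\exp(\alpha^{(h)}_j)}.
\end{equation}

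\paragraph{Risk.}
The population risk, and its value after the output layer has been trained to optimality, are
\[
\cL_s(\cA,\cB)=\tfrac12\,\E\big(f_{\cA,\cB}(w)-y\big)^2,
\qquad
\cR_s(\cA)=\inf_{\cB\in\R^{d\times H}}\cL_s(\cA,\cB).
\]
Suppose that some head has $\alpha_s-\max_{j\ne s}\alpha_j\ge\Delta$. Give it the output weights $2\mathbf e_s$ and give the other heads zero. The loss is then $0$ on negative words and at most $2(1-\gamma_s)\le 2me^{-\Delta}$ on positive words, so
\begin{equation}\label{eq:dedicated}
\cR_s(\cA)\le2de^{-\Delta}.
\end{equation}
We call such a head, with $\Delta$ as large as needed, \emph{dedicated} to $s$.

\section{The Plateau of Output-Only Training}\label{sec:plateau}

Our first result limits the number of targets that a frozen layer can serve.

\begin{theorem}[Frozen heads serve few targets]\label{thm:lower}
There is an absolute constant $c_1$ such that, for all $d\ge3$, all $\cA\in\R^{d\times H}$ and all $S\subseteq\Sigma$ of size $n\ge H$,
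\[
\frac1n\sum_{s\in S}\cR_s(\cA)\;\ge\;\frac19-c_1\,\frac Hn\,\ln^6\frac{en}{H}.
\]
In particular, for $\varepsilon\in(0,1/9)$, at most $O(H\varepsilon^{-1}\ln^6(1/\varepsilon))$ targets have $\cR_s(\cA)\le1/9-\varepsilon$.
\end{theorem}

The constant has a simple meaning. In a word of length about $\lambda d$, the count $C_s$ is close to $\Poi(\lambda)$. The best affine predictor of $\mathbf 1\{C>0\}$ from $C\sim\Poi(\lambda)$, and its mean squared error, are
\begin{equation}\label{eq:affine}
1-e^{-\lambda}+e^{-\lambda}(C-\lambda)
\qquad\text{and}\qquad
v(\lambda):=e^{-\lambda}-(1+\lambda)e^{-2\lambda}.
\end{equation}
As $d\to\infty$, $\lambda$ becomes a standard exponential variable, and this predictor has risk $2\int_0^\infty e^{-\lambda}v(\lambda)\,d\lambda=1/9$. So, for most targets, frozen attention does no better than a linear regression on the count that knows the word length.

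It is not obvious that even this is achievable, since \eqref{eq:model} depends only on symbol frequencies and cannot see the length. However, the length can be estimated by checking which of a few fixed symbols are missing.

\begin{proposition}[Boundedly many heads reach the plateau]\label{prop:plateau}
For every $\varepsilon>0$ there are $H_0$ and $d_0$ such that, for each $d\ge d_0$, some $\cA\in\R^{d\times H_0}$ has $\max_s\cR_s(\cA)\le1/9+\varepsilon$.
\end{proposition}

\begin{corollary}[Risk as a function of the number of heads]\label{cor:plateau}
Let $d\to\infty$.
\begin{enumerate}
\item[(i)] If $H\to\infty$ and $H=o(d)$, then $\inf_\cA\max_s\cR_s(\cA)\to1/9$.
\item[(ii)] For fixed $\varepsilon\in(0,1/9)$, the least $H$ with $\inf_\cA\max_s\cR_s(\cA)\le\varepsilon$ is $\Theta(d)$.
\item[(iii)] If $H/d\to\delta\in(0,1)$, then
\[
\frac\delta9-o(1)\;\le\;\frac19-\inf_\cA\frac1d\sum_s\cR_s(\cA)\;\le\;c_1\delta\ln^6\frac e\delta+o(1).
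\]
\end{enumerate}
\end{corollary}

Part (iii) shows that the error term in Theorem~\ref{thm:lower} is optimal up to the logarithmic factor.

\paragraph{Positional encodings.}
One might hope that positional information helps, since it reveals the length and lets heads specialize to parts of the word. Consider therefore the larger class
\begin{equation}\label{eq:positional}
f(w)=\sum_{h=1}^HG_h(w)\sum_{t=1}^{m}b_h(m,t,w_t)-1,\qquad m=|w|,
\end{equation}
where the $G_h$ are arbitrary frozen real functions of the word and the tables $b_h$ are trainable. It contains softmax attention with any scores and values that depend on the length, position and symbol: take $G_h$ to be the reciprocal of the normalizer. Let $\cR_s(G)$ be the infimum of the risk over the tables.

\begin{theorem}[Positional encodings do not lower the plateau]\label{thm:positional}
There is an absolute constant $c_2$ such that, for all $d\ge3$, all $G_1,\dots,G_H$ and all $S\subseteq\Sigma$ of size $n\ge H$,
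\[
\frac1n\sum_{s\in S}\cR_s(G)\;\ge\;\frac19-c_2\Big(\frac Hn\Big)^{1/41}.
\]
\end{theorem}

We have not optimized the exponent. Since \eqref{eq:positional} contains \eqref{eq:model}, parts (i) and (ii) of Corollary~\ref{cor:plateau} hold for this class as well. All proofs are in Appendix~\ref{app}.

\section{Trading Heads for Attention Learning}\label{sec:exchange}

We now let the attention see some data before it is frozen. Consider two phases.

\textit{Phase 1:} An arbitrary, possibly randomized, algorithm maps $N$ independent labelled words to attention weights $\hat\cA\in\R^{d\times H}$.

\textit{Phase 2:} The output layer is trained to optimality on the population risk.

The second phase has unlimited data, so $N$ measures only the cost of learning where to attend. The best achievable risk is
\[
\cR^\star(d,H,N)=\inf_{\text{algorithms}}\ \max_{s\in\Sigma}\ \E\,\cR_s(\hat\cA),
\]
where the sample is labelled by $s$. The case $N=0$ covers every random initialization.

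\begin{theorem}[Exchange rate between heads and examples]\label{thm:exchange}
If $H\to\infty$ and $d/H\to\infty$, then
\[
\sup_{N\ge0}\left|\,\cR^\star(d,H,N)-\frac19\,\prob\Big(\Poi\big(2\ln\tfrac dH\big)\ge N\Big)\right|\longrightarrow0 .
\]
\end{theorem}

\textbf{All or nothing.} For any fixed $\varepsilon>0$, the first $(2-\varepsilon)\ln(d/H)$ examples leave the risk at $1/9+o(1)$, and $(2+\varepsilon)\ln(d/H)$ examples bring it to $o(1)$. The transition has width of order $\sqrt{\ln(d/H)}$. The factor $2$ appears because a label reveals, on average, half a nat about the target. To first order in the exponent, $N$ examples reduce the required number of heads from $d$ to $de^{-N/2}$.

\textbf{One gradient step.} \citet[Theorem~1]{HanG26} prove that, for one head and $d\ge9$, a gradient step from uniform attention followed by output training fails on some target. This holds for every initial output vector and every step size. A second head removes the obstruction. We use output weights of opposite signs, as they do in their multi-head experiments.

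\begin{proposition}[Two heads suffice for attention-first training]\label{prop:two}
Let $d\ge3$, $\varepsilon\in(0,1)$ and $H=2$. Initialize $\cA=0$ and $\tilde\cB=(\readout,-\readout)$, where $\readout\in\{\pm1\}^d$ and $|\sum_i\beta_i|\le1$. If $\eta\ge6d\ln(2d/\varepsilon)$, then every target $s$ satisfies
\[
\cR_s\big(-\eta\nabla_\cA\cL_s(0,\tilde\cB)\big)\le\varepsilon .
\]
\end{proposition}

\section{Beyond the Occurrence Language}\label{sec:gated}

Stack the predictions for all targets into one vector. By \eqref{eq:model}, this vector is a combination of $H$ fixed linear maps applied to the counts, and only the $H$ coefficients depend nonlinearly on the word. Our lower bounds let an adversary choose these coefficients after seeing the input.

\begin{theorem}[Gated linear maps do not beat linear regression]\label{thm:gated}
Let $k,H\ge1$ and $0<\sigma\le L$. Let $(X_i,Y_i)\in\R^{k_i}\times\R$, $i\in[n]$, be independent centered random vectors with $0\le k_i\le k$ and all coordinates in $[-L,L]$. Assume that
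\[
\E X_iX_i^\top=\sigma^2I,\qquad \E X_iY_i=0,\qquad \E Y_i^2\le\sigma^2 .
\]
Let $X\in\R^\nu$ and $Y\in\R^n$ be the concatenations. Then, for all linear subspaces $\cV\subseteq\R^{n\times\nu}$ and $\cW\subseteq\R^n$ of dimension at most $H$,
\[
\E\inf_{B\in\cV,\ b\in\cW}\|Y-BX-b\|^2\;\ge\;\E\|Y\|^2-c_3\,\frac{k^4L^4}{\sigma^2}\,H\ln\Big(2+\frac{kn}H\Big),
\]
where $c_3$ is an absolute constant.
\end{theorem}

If $Y$ were independent of $X$, the projection onto $\cV X+\cW$ would capture at most $2H\sigma^2$ of its energy. The theorem says that, up to a logarithm, the same is true when $Y$ is a function of $X$ that is merely uncorrelated with it.

\paragraph{Emulating an activation function.}
Let a token $x\in\R^n$ have i.i.d.\ coordinates with a fixed bounded law, and let $\phi$ be continuous and not affine on its support. Suppose that $x$ attends, through $H$ heads with arbitrary scores and value matrices, to itself and to $M$ tokens independent of $x$. Given those tokens, the output lies in $\cV x+\cW$ for spaces of dimension $O(H(M+1))$. Apply Theorem~\ref{thm:gated} with $X_i$ the centered coordinate and $Y_i$ a multiple of the residual of the best affine fit to $\phi(x_i)$. If $H(M+1)=o(n)$, the mean squared error per coordinate is at least that of the affine fit, up to $o(1)$. \citet{HubenM23} compute SiLU exactly with $M=1$ and $H=n$, so their number of heads is optimal up to a constant factor.

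\section{Discussions}

On the occurrence languages, frozen heads can share the work of estimating the word length and of reading off a count. They essentially cannot share the work of thresholding the counts. This is why a width of order $d$ is needed to replace attention learning, while logarithmically many examples replace that width. We close with the limits of these results.

\textbf{The loss and the output layer.}
Like those of \citet{HanG26}, our lower bounds concern the squared risk of a linear output layer. They do not extend to classification error, since one uniform head with output weights $M\mathbf e_s$ has the correct sign on every word shorter than $M$. For languages such as ``both $s$ and $s'$ occur'', which are not linearly separable in the counts, a norm-free version of our bounds for classification remains open.

\textbf{The proportional regime.}
We do not know the exact risk at $H=\delta d$, nor whether vanishing risk requires $(1-o(1))d$ heads. We also do not know whether the logarithm in Theorem~\ref{thm:gated} is necessary.

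\textbf{Gradient methods with few examples.}
The optimal algorithm in Theorem~\ref{thm:exchange} eliminates the symbols that contradict the sample, while Proposition~\ref{prop:two} uses the population gradient. Whether gradient descent can reach the threshold $2\ln(d/H)$ is open.

\appendix

\section{Proofs for the main results}\label{app}

The proofs follow the order of the statements. The proof of Theorem~\ref{thm:gated}, in Appendix~\ref{app:gated}, does not depend on the others.

\subsection{Notation and preliminaries}

Constants in $O(\cdot)$ are absolute. For a model $f$ used on target $s$, put $u_s=(f+1)/2$, so that the loss is $2(u_s-o_s)^2$. On the empty word we set $u_s=o_s=0$ and $G_h=0$.

We use a standard Poissonization. Let $\theta=d/(d-2)\in(1,3]$. Draw $\lambda$ from the exponential law of rate $\theta$, then a length $m\sim\Poi(d\lambda)$, and then $m$ uniform letters. Write $\Eb$ and $\bar\prob$ for this experiment. Given $\lambda$, the counts $C_i$ are independent $\Poi(\lambda)$ variables. Since $\theta/(\theta+d)=p$, we have $\bar\prob(m=j)=p(1-p)^j$ for $j\ge0$, so conditioning on $m\ge1$ gives exactly $\rho$. Using $2/(1-p)=\theta+1\le4$, we obtain
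\begin{equation}\label{eq:poisson}
\cL_s=(\theta+1)\,\Eb(u_s-o_s)^2 .
\end{equation}
For $C\sim\Poi(\lambda)$ we have $\mathrm{Cov}(C,\mathbf 1\{C>0\})=\lambda e^{-\lambda}$, which gives \eqref{eq:affine}. Moreover $0\le v\le1/4$, and
\begin{equation}\label{eq:ninth}
(\theta+1)\,\Eb v(\lambda)=(\theta+1)\Big[\frac\theta{\theta+1}-\frac\theta{\theta+2}-\frac\theta{(\theta+2)^2}\Big]=\frac{\theta}{(\theta+2)^2}\ge\frac19 .
\end{equation}
The last inequality is equivalent to $(\theta-1)(\theta-4)\le0$, and it is an equality at $\theta=1$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Choose arbitrary output weights for each $s\in S$. With $G_h$ the reciprocal of the $h$-th normalizer, there are constants $b_{h,s,i}$ such that
\begin{equation}\label{eq:stack}
u_s=\sum_{h=1}^HG_h(w)\sum_{i=1}^db_{h,s,i}\,C_i\qquad(s\in S).
\end{equation}
Put $\delta=H/n$, $\ell=\ln(e/\delta)$ and $L=8\ell$. We first condition on a value $\lambda\in[2\delta,\ell]$.

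\textbf{Truncation.} Let $C\sim\Poi(\lambda)$. Since $c^2\le e^c$ for $c\ge0$,
\[
\E[C^2;\,C>L]\le e^{-L}\,\E e^{2C}=e^{-8\ell+(e^2-1)\lambda}\le e^{-\ell}\le\delta .
\]
Let $\bar C$ have the law of $C$ given $C\le L$, with mean $\mu$ and variance $\sigma^2$. Let $\varphi(c)=\min(c,1)-a-bc$ be the residual of the best affine fit to $\min(\bar C,1)$. The function $\min(c,1)$ is nondecreasing and $1$-Lipschitz, so $b\in[0,1]$ and $\varphi$ is $1$-Lipschitz. In particular $\E\varphi(\bar C)^2\le\sigma^2$.

Since $\E\varphi(\bar C)=0$, the function $\varphi$ has a zero in $[0,L]$. Hence both $|\varphi(c)|$ and $|c-\mu|$ are at most $\max(c,L)$ for $c\ge0$. As $\E\varphi(C)^2\ge v(\lambda)$ and $\E(C-\mu)^2\ge\lambda$, it follows that
\begin{equation}\label{eq:trunc}
\E[\varphi(C)^2;\,C\le L]\ge v(\lambda)-\delta,
\qquad
\sigma^2\ge\E[(C-\mu)^2;\,C\le L]\ge\lambda-\delta\ge\lambda/2 .
\end{equation}

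\textbf{Reduction to gated linear maps.} Condition further on $T=\{s\in S:C_s\le L\}$ and on all counts outside $T$. The counts in $T$ are then independent copies of $\bar C$. For $s\in T$ put $X_s=C_s-\mu$ and $Y_s=\varphi(C_s)$. These variables satisfy the assumptions of Theorem~\ref{thm:gated} with $k=1$.

By \eqref{eq:stack}, $(u_s)_{s\in T}=\sum_hG_h(w)(B_hX+b_h)$, where the matrices $B_h$ and vectors $b_h$ are fixed by the conditioning. Also $(o_s)_{s\in T}=Y+bX+(a+b\mu)\mathbf 1$. Therefore $(o_s-u_s)_{s\in T}\in Y+\cV X+\cW$, with
\[
\cV=\mathrm{span}\{I,B_1,\dots,B_H\},\qquad \cW=\mathrm{span}\{\mathbf 1,b_1,\dots,b_H\}.
\]
Apply Theorem~\ref{thm:gated} with $2H$ in place of $H$, average over $T$ and the outside counts, and use \eqref{eq:trunc}. This gives
\[
\frac1n\sum_{s\in S}\Eb\big[(u_s-o_s)^2\mid\lambda\big]\;\ge\;v(\lambda)-\delta-O(\delta\ell^5/\lambda).
\]

\textbf{Integration over $\lambda$.} The density of $\lambda$ is at most $3$, and $\bar\prob(\lambda>\ell)\le e^{-\ell}$. Hence $\bar\prob(\lambda\notin[2\delta,\ell])\le7\delta$ and $\Eb[\lambda^{-1};\lambda\ge2\delta]\le3\ell$. Thus $\frac1n\sum_s\Eb(u_s-o_s)^2\ge\Eb v(\lambda)-O(\delta\ell^6)$. Now \eqref{eq:poisson} and \eqref{eq:ninth} give the first claim.

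For the second claim, let $S$ be the set of targets with $\cR_s\le1/9-\varepsilon$, and put $x=|S|/H$. Either $x<1$ or $\varepsilon x\le c_1\ln^6(ex)$. In both cases $x=O(\varepsilon^{-1}\ln^6(1/\varepsilon))$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:plateau}}

\begin{proof}
Fix $r\ge1$ and, for $d\ge2r$, two disjoint sets of $r$ symbols. For every subset $T$ of either set, take a head with $\attn=M\mathbf 1_T$. This uses at most $2^{r+1}$ heads. Given a target $s$, let $J$ be one of the two sets that does not contain $s$. We use only the heads with $T\subseteq J$.

\textbf{The predictor.} Write $I_T=\prod_{j\in T}(1-o_j)$. As $M\to\infty$, the head indexed by $T$ satisfies
\[
\gamma_s\to I_T\,C_s/m,\qquad\sum_{i\notin T}\gamma_i\to I_T,
\]
pointwise and boundedly. The monomials $I_T$ span all functions of $(o_j)_{j\in J}$. Let $\hat z=\frac1r\sum_{j\in J}(1-o_j)$ and $\psi(z)=-z\ln z$, with $\psi(0)=0$. For fixed $d$, there are thus output weights, independent of $M$, for which $u_s$ converges in $L^2(\rho)$ to
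\[
u=1-\hat z+\psi(\hat z)\,\big(dC_s/m-1\big).
\]
The error $\E(u-o_s)^2$ does not depend on $s$. It suffices to show that it tends to $1/18$ when $d\to\infty$ and then $r\to\infty$.

\textbf{The limit $d\to\infty$.} Let $F_d(m)$ be this error conditioned on the length $m$. We have $0\le\psi(z)\le1-z$, so $\psi(\hat z)^2\le\frac1r\sum_{j\in J}C_j$. For $j\ne s$, the multinomial moments give $\E[C_s^2C_j\mid m]\le(m/d)^3+(m/d)^2$. Since $|u-o_s|\le2+\psi(\hat z)\,dC_s/m$, we get $F_d(m)\le10+2m/d$.

If $m/d\to\lambda>0$, the counts indexed by $J\cup\{s\}$ converge in law to independent $\Poi(\lambda)$ variables, with bounded fourth moments. Hence $F_d(m)\to F(\lambda)$, where $F(\lambda)$ is the error of $1-\hat z+\psi(\hat z)(C_s/\lambda-1)$ under these Poisson counts. Finally, $d\,\prob(m=\lceil\lambda d\rceil)$ is at most $3e^{-\lambda}$ and tends to $e^{-\lambda}$. By dominated convergence,
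\[
\E(u-o_s)^2\to\int_0^\infty e^{-\lambda}F(\lambda)\,d\lambda .
\]

\textbf{The limit $r\to\infty$.} With $z=e^{-\lambda}$, the predictor in \eqref{eq:affine} equals $1-z+\psi(z)(C_s/\lambda-1)$. Its residual is orthogonal to all affine functions of $C_s$, and $\hat z$ is independent of $C_s$. Therefore
\[
F(\lambda)=v(\lambda)+\E(\hat z-z)^2+\lambda^{-1}\,\E\big(\psi(\hat z)-\psi(z)\big)^2 .
\]
The last two terms tend to $0$ by the law of large numbers. They are bounded by $1$ and $2$ respectively, because $\E(\psi(\hat z)-\psi(z))^2\le\E\psi(\hat z)^2+\psi(z)^2\le2(1-z)\le2\lambda$. So the integral tends to $\int_0^\infty e^{-\lambda}v(\lambda)\,d\lambda=1/18$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:plateau}}

\begin{proof}
All lower bounds on the risk follow from Theorem~\ref{thm:lower} with $S=\Sigma$. Additional heads never increase $\cR_s$, so Proposition~\ref{prop:plateau} gives the upper bound in (i). For (ii), use $d$ dedicated heads. For (iii), use the $H_0$ heads of Proposition~\ref{prop:plateau} and dedicate the other $H-H_0$ heads to distinct symbols. Then let $d\to\infty$ and $\varepsilon\to0$.
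\end{proof}

\subsection{Proof of Theorem~\ref{thm:positional}}

\begin{proof}
We may assume that $|S|\ge2^{41}H$, since otherwise the claim is trivial for $c_2\ge1$. Put $k=\lfloor(|S|/H)^{1/41}\rfloor\ge2$. We show that every subset of $S$ of size $k^{40}H$ has average risk at least $1/9-O(1/k)$. Averaging over these subsets then proves the theorem. From now on $S$ denotes such a subset, so that $n=k^{40}H\le d/k$.

\textbf{Generating the word from coins.} Let $r=1/k$. In the Poissonized experiment, give each position $t$ three independent variables:
\begin{itemize}
\item a tag, equal to each $s\in S$ with probability $k/d$, and blank otherwise;
\item a fallback letter, uniform on $\Sigma\setminus S$;
\item a coin $c_t\sim\mathrm{Bernoulli}(r)$.
\end{itemize}
Let $w_t$ be the tag if the tag is not blank and $c_t=1$, and the fallback letter otherwise. The letters are then independent and uniform. Given $\lambda$, the number $m_s$ of positions tagged $s$ is $\Poi(k\lambda)$.

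Let $T=\{s\in S:m_s\le k^2\}$. Condition on everything except the coins at positions with a tag in $T$. For $s\in T$, let $X_s$ list the variables $c_t-r$ at the positions tagged $s$. Their variance is $\sigma^2=r(1-r)\ge1/(2k)$. The indicator $o_s$ is the OR of these coins, and its residual after the best affine fit is
\[
Y_s=o_s-1+(1-r)^{m_s}-(1-r)^{m_s-1}\,\mathbf 1^\top X_s .
\]
It satisfies $|Y_s|\le2k^2$ and has variance $v_k(m_s)\le1/4$, where
\[
v_k(j)=(1-r)^j-(1-r)^{2j}-jr(1-r)^{2j-1}.
\]

\textbf{The residual variance.} The Poisson generating function gives
\[
\Eb[v_k(m_s)\mid\lambda]=e^{-\lambda}-\big(1+(1-r)\lambda\big)e^{-(2-r)\lambda}
\ge v(\lambda)-r\lambda(1+\lambda)e^{-\lambda}\ge v(\lambda)-r .
\]
By Markov's inequality, $\bar\prob(m_s>k^2)\le1/k$. Hence $\Eb[v_k(m_s);\,s\in T]\ge\Eb v(\lambda)-2/k$.

\textbf{Reduction to gated linear maps.} Choose arbitrary tables for each target. Under the conditioning, each summand $b_h(m,t,w_t)$ depends on at most one coin, so it is affine in $X$. The difference $o_s-Y_s$ is affine in $X$ as well. Thus $(o_s-u_s)_{s\in T}\in Y+\cV X+\cW$ for fixed spaces of dimension at most $H+1$.

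Apply Theorem~\ref{thm:gated} to $(X,\sigma Y)$, with blocks of size at most $k^2$ and $L=2k^2$, and divide by $\sigma^2$. The error term is
\[
O\big(k^{18}H\ln(2+k^2n/H)\big)=O\big(k^{19}\sqrt{nH}\big)=O(n/k).
\]
Averaging over the conditioning gives $\frac1n\sum_s\Eb(u_s-o_s)^2\ge\Eb v(\lambda)-O(1/k)$. We conclude by \eqref{eq:poisson} and \eqref{eq:ninth}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exchange}}

\begin{proof}
Let $S$ be the set of symbols consistent with all $N$ labels. It contains the target, and the law of $|S|$ does not depend on the target. Fix $\varepsilon>0$.

\textbf{Reduction to the size of $S$.} Draw the target uniformly. Given the sample and the randomness of the algorithm, $\hat\cA$ is fixed and the target is uniform on $S$. By Theorem~\ref{thm:lower}, there is $K=K(\varepsilon)\ge1$ such that the conditional expected risk is at least $1/9-\varepsilon$ whenever $|S|\ge KH$.

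Conversely, an algorithm can dedicate a head to each symbol of $S$ if $|S|\le H$, and use Proposition~\ref{prop:plateau} otherwise. For large $H$ and $d$ we therefore have
\[
\tfrac19\,\prob(|S|\ge KH)-\varepsilon\;\le\;\cR^\star(d,H,N)\;\le\;\tfrac19\,\prob(|S|\ge H)+\varepsilon .
\]
Put $r=\ln(d/H)$. It remains to show, for each fixed $K\ge1$ and uniformly in $N$, that
\begin{equation}\label{eq:version}
\prob(|S|\ge KH)=\prob(\Poi(2r)\ge N)+o(1).
\end{equation}

\textbf{The size of $S$.} This is a calculation in the style of random search \citep{Renyi65}. Suppose first that $N\le\lceil\sqrt d\rceil$. Replace $\rho$ by the Poissonized law with rate $1$ in place of $\theta$. This changes the law of the sample by at most $N(p+\theta-1)=o(1)$ in total variation.

Condition on the intensities $\lambda_j$ and labels $y_j$ of the $N$ words. Each non-target symbol is consistent with word $j$, independently, with probability $\pi_j$. Here $\pi_j=e^{-\lambda_j}$ if $y_j=-1$, and $\pi_j=1-e^{-\lambda_j}$ otherwise. Hence $|S|-1$ is conditionally binomial with parameters $d-1$ and $e^{-\Gamma}$, where $\Gamma=-\sum_j\ln\pi_j$.

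The variable $z=e^{-\lambda_j}$ is uniform on $[0,1]$. Given $z$, $\pi_j$ equals $z$ with probability $z$, and $1-z$ otherwise. So $\pi_j$ has density $2x$ on $[0,1]$, and $-\ln\pi_j$ is exponential with rate $2$. Thus $\Gamma$ is the $N$-th arrival time of a Poisson process of rate $2$, and
\[
\prob(\Gamma\le r)=\prob(\Poi(2r)\ge N).
\]
For $N\ge1$, the density of $\Gamma$ at $x$ is $2\,\prob(\Poi(2x)=N-1)=O(x^{-1/2})$. For $N=0$ we have $\Gamma=0$. Therefore $\prob(|\Gamma-r|\le r^{1/4})=o(1)$ uniformly in $N$.

If $\Gamma>r+r^{1/4}$, the binomial has mean at most $He^{-r^{1/4}}$, so $|S|<KH$ with probability $1-o(1)$ by Markov's inequality. If $\Gamma<r-r^{1/4}$, it has mean at least $\frac12He^{r^{1/4}}$, so $|S|\ge KH$ with probability $1-o(1)$ by Chebyshev's inequality. This proves \eqref{eq:version} for $N\le\lceil\sqrt d\rceil$.

Both probabilities in \eqref{eq:version} are nonincreasing in $N$, and both are $o(1)$ at $N=\lceil\sqrt d\rceil$. This covers all larger $N$.
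\end{proof}

\subsection{Proof of Proposition~\ref{prop:two}}

\begin{proof}
At initialization the two heads cancel, so $f\equiv-1$ and $y-f=2o_s$. Consider the head in which $\beta_s=1$, and drop its index. At least $(d-1)/2$ symbols have $\beta_j=-1$. Let $\gamma_-$ be their total attention. Then $\partial f/\partial\alpha_i=\gamma_i(\beta_i-1+2\gamma_-)$, and the updated weights are
\[
\alpha_i'=2\eta\,\E\big[o_s\,\gamma_i\,(\beta_i-1+2\gamma_-)\big].
\]
If $\beta_i=-1$, then $\alpha_i'\le0$. For $i\ne j$ we have $\E[\gamma_i\gamma_j\mid m]=(1-1/m)/d^2$, and $\prob(m\ge2)\ge1/2$. Hence $\alpha_s'=4\eta\,\E[\gamma_s\gamma_-]\ge\eta/(3d)$.

Now let $i\ne s$ and $\beta_i=1$. By symmetry $\E[\gamma_i\gamma_-]=\E[\gamma_s\gamma_-]$. Given $m$ and $o_s=0$, the letters are uniform on $d-1$ symbols. Also $\prob(o_s=0,\,m\ge2)=1/2-1/d\ge1/6$. Therefore
\[
\alpha_s'-\alpha_i'=4\eta\,\E\big[(1-o_s)\gamma_i\gamma_-\big]\ge4\eta\cdot\frac16\cdot\frac12\cdot\frac{(d-1)/2}{(d-1)^2}\ge\frac\eta{6d}.
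\]
The claim follows from \eqref{eq:dedicated} with $\Delta=\eta/(6d)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gated}}\label{app:gated}

\textbf{Removing the intercept.} Let $\Pi$ be the orthogonal projection onto $\cW$. Then
\[
\inf_{b\in\cW}\|Y-BX-b\|^2=\|Y-(I-\Pi)BX\|^2-\|\Pi Y\|^2,
\]
and $\E\|\Pi Y\|^2\le\sigma^2H\le L^4\sigma^{-2}H$. After replacing $\cV$ by $(I-\Pi)\cV$, we may therefore assume that $\cW=\{0\}$. We may also assume that $\nu\ge1$. Put
\[
\Lambda=H\ln\big(e(2+kn/H)\big).
\]

\textbf{From matrices to their graphs.} For $B\in\cV$, let $P_B$ be the orthogonal projection of $\R^{\nu+n}$ onto the graph $\{(x,Bx):x\in\R^\nu\}$. Let $D_B=P_B-P_0$. In block form,
\[
D_B=\begin{pmatrix}-Q_{B^\top}&R_B^\top\\ R_B&Q_B\end{pmatrix},
\qquad Q_B=BB^\top(I+BB^\top)^{-1},\qquad R_B=B(I+B^\top B)^{-1}.
\]
Write $q_B=\operatorname{tr}Q_B=\operatorname{tr}Q_{B^\top}\ge0$. The distance from $z=(x,y)$ to the graph is at most $\|y-Bx\|$. Hence
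\begin{equation}\label{eq:graph}
z^\top D_Bz=\|y\|^2-\|z-P_Bz\|^2\ge\|y\|^2-\|y-Bx\|^2 .
\end{equation}
It thus suffices to bound the supremum of the quadratic form on the left. We do this first for complex Gaussian vectors, then for real Gaussian vectors, and finally for bounded vectors. All suprema are over $B\in\cV$. All the matrices just defined are bounded and continuous in $B$, so the suprema are measurable.

\begin{lemma}[Complex Gaussian bound]\label{lem:complex}
Let $t\in(0,1]$ and $a=t/(1+t)$. Let $\xi\in\mathbb C^\nu$ and $\eta\in\mathbb C^n$ be independent standard complex Gaussian vectors, and put $z=(\sqrt t\,\xi,\sqrt a\,\eta)$. Then $\E\sup_Bz^*D_Bz\le\Lambda$.
\end{lemma}

\begin{proof}
Let $B_1,\dots,B_H$ span $\cV$. Let $S_j$ be the complex span of the tensors $v^{\otimes j}$, where $v=(x,\sum_hc_hB_hx)$ with $x\in\mathbb C^\nu$ and $c\in\R^H$. The tensor $v^{\otimes j}$ is a polynomial in $(x,c)$ that is homogeneous of degree $j$ in $x$ and has degree at most $j$ in $c$. Its coefficients span a space containing $S_j$, so
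\[
\dim S_j\le\binom{j+\nu-1}{j}\binom{j+H}{H}.
\]
Let $\zeta=(\xi,\eta)$. For each $B$, the unit vector $v$ in the direction of $P_B\zeta$ has $v^{\otimes j}\in S_j$. Writing $\Pi_{S_j}$ for the projection onto $S_j$, we get
\[
\|P_B\zeta\|^{2j}=|\langle v^{\otimes j},\zeta^{\otimes j}\rangle|^2\le\|\Pi_{S_j}\zeta^{\otimes j}\|^2 .
\]
By Wick's formula, $\E\,\zeta^{\otimes j}(\zeta^{\otimes j})^*$ is $j!$ times the projection onto the symmetric tensors, which contain $S_j$. Hence $\E\sup_B\|P_B\zeta\|^{2j}\le j!\dim S_j$.

We have $z^*D_Bz=\|P_Bz\|^2-\|\sqrt t\,\xi\|^2$. Since $1/t+1=1/a$, the density of $\sqrt t\,\xi$ multiplied by $e^{-\|x\|^2}$ equals $(1-a)^\nu$ times the density of $\sqrt a\,\xi$. Therefore
\[
\E\sup_Be^{z^*D_Bz}=(1-a)^\nu\,\E\sup_Be^{a\|P_B\zeta\|^2}\le(1-a)^\nu\sum_{j\ge0}a^j\binom{j+\nu-1}{j}\binom{j+H}{H}.
\]
Let $\omega=H/(kn+H)$. The binomial theorem gives $\binom{j+H}{H}\le(1+\omega)^j(1+1/\omega)^H$. As $a(1+\omega)<1$, the right side above is at most
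\[
(1+1/\omega)^H\Big(\frac{1-a}{1-a(1+\omega)}\Big)^\nu=(2+kn/H)^H(1-t\omega)^{-\nu}\le e^\Lambda .
\]
The last step uses $(1-t\omega)^{-\nu}\le(1+H/(kn))^{kn}\le e^H$. Jensen's inequality finishes the proof.
\end{proof}

The lemma also holds, with the same $\Lambda$, for the transposed space $\{B^\top:B\in\cV\}$, because $n\le kn$.

Call a random process $(U_B)_{B\in\cV}$ \emph{$\kappa$-controlled} if
\[
\E\sup_B\,(U_B-\kappa t\,q_B)\le\kappa\Lambda/t\qquad\text{for every }t\in(0,1].
\]
This property depends only on the law of the process, and it is preserved when $\kappa$ is increased. The constants add under sums and scale under positive multiples. By Jensen's inequality, a conditional expectation of a $\kappa$-controlled process is $\kappa$-controlled.

\begin{lemma}[Decoupled real Gaussian bound]\label{lem:real}
If $\mathbf g,\mathbf g'$ are independent standard Gaussian vectors in $\R^{\nu+n}$, then $\mathbf g^\top D_B\mathbf g'$ is $24$-controlled.
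\end{lemma}

\begin{proof}
Write $\mathbf g=(g,h)$ and $\mathbf g'=(g',h')$. Define $A_B=h^\top Q_Bh-q_B$ and $A'_B=g^\top Q_{B^\top}g-q_B$. In Lemma~\ref{lem:complex}, let $g/\sqrt2$ and $h/\sqrt2$ be the real parts of $\xi$ and $\eta$, and move the expectation over the imaginary parts inside the supremum. Since $t-a=ta$, this gives
\begin{equation}\label{eq:key}
\E\sup_B\Big(-\frac t2A'_B+\sqrt{ta}\;h^\top R_Bg+\frac a2A_B-ta\,q_B\Big)\le\Lambda .
\end{equation}
Note that $t/2\le a\le t$. Averaging over $g$ inside the supremum shows that $A_B$ is $4$-controlled. Averaging over $h$ instead shows that $-A'_B$ is $4$-controlled. The transposed space exchanges $A_B$ and $A'_B$, so $A'_B$ and $-A_B$ are $4$-controlled as well.

Add to \eqref{eq:key} the defining inequality for $A'_B$ multiplied by $t/2$, and the one for $-A_B$ multiplied by $a/2$. We obtain
\[
\E\sup_B\big(\sqrt{ta}\;h^\top R_Bg-5t^2q_B\big)\le5\Lambda .
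\]
Since $\sqrt{ta}\ge t/\sqrt2$, the process $h^\top R_Bg$ is $8$-controlled.

With $h_\pm=(h\pm h')/\sqrt2$ we have
\[
h^\top Q_Bh'=\tfrac12(h_+^\top Q_Bh_+-q_B)-\tfrac12(h_-^\top Q_Bh_--q_B).
\]
So $h^\top Q_Bh'$ is $4$-controlled, and so is $-g^\top Q_{B^\top}g'$. Summing over the four blocks of $D_B$ gives $4+8+8+4=24$.
\end{proof}

\begin{lemma}[From Gaussian to bounded variables]\label{lem:compare}
Let $(M_B)$ be a bounded continuous family of $n\times n$ matrices. Suppose that $g^\top M_Bg'$ is $\kappa$-controlled for independent standard Gaussian vectors $g,g'$. Let $(U_i,V_i)$, $i\in[n]$, be independent pairs of centered variables in $[-1,1]$. Then $U^\top M_BV-\E\,U^\top M_BV$ is $3\pi\kappa$-controlled.
\end{lemma}

\begin{proof}
Given a centered variable $W\in[-1,1]$, we can draw a sign $\epsilon$ with conditional mean $W$. This sign is uniform. Multiplying it by an independent half-normal variable gives a standard Gaussian with conditional mean $\sqrt{2/\pi}\,W$.

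\emph{Off-diagonal part.} Fix $I\subseteq[n]$. The variables $U_i$ for $i\in I$ and $V_j$ for $j\notin I$ are independent. Build $g_i$ from $U_i$ for $i\in I$, and $g'_j$ from $V_j$ for $j\notin I$, as above. Draw the other coordinates independently. Then $g,g'$ are independent standard Gaussian vectors, and
\[
\E[g^\top M_Bg'\mid U,V]=\frac2\pi\sum_{i\in I,\,j\notin I}(M_B)_{ij}U_iV_j .
\]
So this sum is $(\pi\kappa/2)$-controlled. The full off-diagonal sum is four times its average over all $I$, and is therefore $2\pi\kappa$-controlled. It has mean zero.

\emph{Diagonal part.} Draw signs $\epsilon_i$ from $W_i=(U_iV_i-\E U_iV_i)/2\in[-1,1]$. Let $g,\tilde g$ be fresh standard Gaussian vectors, and put $g'_i=\epsilon_i\operatorname{sign}(g_i)|\tilde g_i|$. Again $g,g'$ are independent standard Gaussian vectors, and now
\[
\E[g^\top M_Bg'\mid U,V]=\frac2\pi\sum_i(M_B)_{ii}W_i .
\]
Hence the centered diagonal part $2\sum_i(M_B)_{ii}W_i$ is $\pi\kappa$-controlled.
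\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gated}]
Let $Z=(X/L,\,Y/(2L))$. Its coordinates lie in $[-1,1]$ and form $n$ independent blocks of size at most $k+1$. For $j\le k+1$, let $Z^{(j)}\in\R^n$ collect the $j$-th coordinate of every block, with zeros where there is none. Then
\[
Z^\top D_BZ=\sum_{j,j'\le k+1}(Z^{(j)})^\top D_B^{(j,j')}Z^{(j')},
\]
where each $D_B^{(j,j')}$ is a submatrix of $D_B$ padded with zeros. The decoupled Gaussian form of a submatrix is a conditional expectation of $\mathbf g^\top D_B\mathbf g'$, so it is $24$-controlled by Lemma~\ref{lem:real}. By Lemma~\ref{lem:compare}, the process $Z^\top D_BZ-\E Z^\top D_BZ$ is $\kappa$-controlled with $\kappa=72\pi(k+1)^2$.

The assumptions give $\E XX^\top=\sigma^2I$, $\E XY^\top=0$ and $\E YY^\top\preceq\sigma^2I$. Hence
\[
\E Z^\top D_BZ\le-\frac{\sigma^2}{L^2}q_B+\frac{\sigma^2}{4L^2}q_B=-\frac{3\sigma^2}{4L^2}\,q_B .
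\]
Take $t=3\sigma^2/(4\kappa L^2)\le1$, so that this negative mean supplies the offset $-\kappa tq_B$. Then $\E\sup_BZ^\top D_BZ\le\kappa\Lambda/t$. Since $\cV$ is invariant under scaling, \eqref{eq:graph} yields
\[
\E\|Y\|^2-\E\inf_{B\in\cV}\|Y-BX\|^2\le4L^2\,\frac{\kappa\Lambda}{t}=\frac{16\kappa^2L^4}{3\sigma^2}\,\Lambda .
\]
As $\kappa^2=O(k^4)$ and $\Lambda=O(H\ln(2+kn/H))$, this is the claimed bound.
\end{proof}

\end{document}
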